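# Envy Free Chain Store Pricing Has No Constant-Factor Approximation Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract—** Fazli, Nikparto and Saghaian state that chain store pricing with one common price has a $(1-\frac1e)$-approximation algorithm, for both equal and different establishment costs. We do not give a simpler proof of this theorem, because it is false unless P = NP. We prove this, and give an instance with nine locations on which their algorithm misses the stated ratio. We then give short proofs of what does hold for a common price, nonnegative costs and $n$ locations. The ratio $n^{-1/2}$ is achievable, and its exponent is optimal unless P = NP. The ratio $1-\frac1e$ is achievable whenever the revenue of an optimal solution is at least six times its cost. The proofs adapt known arguments for facility location and set packing.

## I. INTRODUCTION

A retailer is about to enter a city. She must choose the sites of her branches and one price for all of them. Each branch attracts customers, but it costs money to open and it competes with her other branches. If the branches barely pay for themselves, losing a small part of the revenue can remove nearly all of the profit. Approximating profit is therefore a very different task from approximating revenue.

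Guruswami et al. [2] studied profit-maximizing envy free pricing as an approximation problem. Fazli, Nikparto and Saghaian [1] added store locations and establishment costs. Their main result [1, Theorems 3.5 and 4.2] asserts a $(1-\frac1e)$-approximation of the profit when all prices are equal. It is derived from the greedy theorem of Nemhauser, Wolsey and Fisher [3] for nonnegative monotone submodular functions.

That derivation has a gap. Let an optimal solution have revenue $R$ and cost $K$. With equal costs, the greedy theorem gives profit at least $(1-\frac1e)R-K$, whereas the claim requires $(1-\frac1e)(R-K)$. With different costs, [1] appeals to the submodularity of the profit itself. But the profit need be neither monotone nor nonnegative, so the greedy theorem does not apply to it.

At a fixed price the problem has been studied under other names. It is the maximum profit coverage problem of Ashley et al. [4], and a special case of the maximum facility location problem considered by Feige, Immorlica, Mirrokni and Nazerzadeh [5]. These are the closest earlier works. They already show that such objectives are hard to approximate, and [4] relates the problem to weighted set packing. For set packing on $n$ elements, Halldórsson [6] obtained a factor of $2\sqrt n$. Lehmann, O'Callaghan and Shoham [7] obtained $\sqrt n$ with a greedy rule.

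For monotone submodular revenue minus additive cost, guarantees of the form $(1-\frac1e)R-K$ appear in [8], [9]. The sharper guarantee $R-K-K\ln(R/K)$ is due to [5] and to Jin et al. [10].

In this paper we use these ideas to correct the theorem of [1], and we claim no new technique. Section III shows that the theorem is equivalent to P = NP, and that the algorithm of [1] fails regardless of any complexity assumption. Section IV proves two replacements, each valid for both equal and different costs. The only substantial outside result we use is the hardness of approximating independent set [11].

## II. THE MODEL

There are $n$ locations. Location $i$ has $k_i\ge0$ customers, each of whom values the item sold at location $j$ at $v_{i,j}$. Opening a store at $j$ costs $c_j\ge 0$. All data are rational. A solution is a possibly empty set $S$ of stores together with a price $\Pi$. A customer buys one item if she values some open store at $\Pi$ or more.

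For a given price, put
$$A_j=\{i: v_{i,j}\ge\Pi\},\qquad w(B)=\Pi\sum_{i\in B}k_i .$$
We say that store $j$ *serves* $A_j$. The profit, as in [1, Sections III and IV], is revenue minus cost:
$$w\Big(\bigcup_{j\in S}A_j\Big)-\sum_{j\in S}c_j .$$
Its maximum is denoted OPT. A *$\rho$-approximation algorithm* runs in polynomial time and always earns at least $\rho\cdot\mathrm{OPT}$. In the "Equal prices-Equal costs" version, all $c_j$ equal one number $C$. In the "Equal prices-Different costs" version, they may vary.

As observed in [1], few prices matter. Let $W$ be the set of positive valuations, so $|W|\le n^2$. A solution with positive profit has a positive price and at least one buyer. If its price is not in $W$, raising it to the next member of $W$ changes no $A_j$ and increases the revenue. So if $\mathrm{OPT}>0$, every optimal price lies in $W$. If $\mathrm{OPT}=0$, the empty solution is optimal.

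## III. EQUAL PRICES-EQUAL COSTS

We first show that this version contains the independent set problem. The reduction is the familiar one in which vertices become stores and edges become customers (compare [4], [5]), padded to make the costs equal. Write $\alpha(G)$ for the largest size of an independent set in $G$.

**Lemma 3.1:** Given a graph $G=(V,E)$ with $N\ge4$ vertices, one can construct in polynomial time an "Equal prices-Equal costs" instance with $n\le N^2$, all $k_i=1$, all $v_{i,j}\in\{0,1\}$, and $\mathrm{OPT}=\alpha(G)$. From any solution with profit $p$, one can compute in polynomial time an independent set of size at least $p$.

*Proof:* Subdivide each edge of $G$ once, and attach $N-1-\deg_G(u)$ new leaves to each $u\in V$. The locations are the $N^2-|E|$ vertices of the resulting graph, with one customer each. Let $v_{i,j}=1$ if $i$ and $j$ are equal or adjacent, and $v_{i,j}=0$ otherwise. Let $C=N-1$. Since $W=\{1\}$, we may assume that the price is 1.

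A store in $V$ serves exactly $N$ customers. Two such stores share one customer if they are adjacent in $G$, and none otherwise. No customer is served by three of them. Hence a set $T\subseteq V$ spanning $e(T)$ edges of $G$ has profit
$$N|T|-e(T)-(N-1)|T|=|T|-e(T).$$
Taking $T$ to be a largest independent set gives $\mathrm{OPT}\ge\alpha(G)$.

Conversely, let $S$ have profit $p$. A store outside $V$ serves at most $3\le C$ customers, so closing it does not lower the profit. Thus $T=S\cap V$ satisfies $|T|-e(T)\ge p$. Deleting one endpoint of each edge spanned by $T$ leaves an independent set of size at least $p$. ■

This also reproves the NP-hardness at a given price [1, Theorem 3.1]. Since the reduction preserves objective values, we can combine it with the following theorem, stated in [11] for cliques (pass to the complement graph).

**Theorem 3.2:** (Zuckerman [11]) Fix $\delta>0$. If a polynomial-time algorithm finds an independent set of size at least $N^{-1+\delta}\alpha(G)$ in every $N$-vertex graph $G$, then P = NP.

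**Theorem 3.3:** Unless P = NP, "Equal prices-Equal costs" has no $n^{-1/2+\epsilon}$-approximation algorithm for any fixed $0<\epsilon<\frac12$, and no $\rho$-approximation algorithm for any constant $\rho>0$. Each of Theorems 3.5 and 4.2 of [1] is true if and only if P = NP.

*Proof:* In Lemma 3.1 we have $n\le N^2$, so $n^{-1/2+\epsilon}\ge N^{-1+2\epsilon}$. Also $\rho\ge N^{-1/2}$ for all large $N$. Graphs of bounded size can be solved exhaustively. So by Lemma 3.1, either kind of algorithm would satisfy the hypothesis of Theorem 3.2.

Equal costs are a special case of different costs, so each of the two theorems of [1] implies P = NP. Conversely, with prices restricted to $W$, both versions are NP optimization problems. If P = NP, they can be solved exactly in polynomial time. ■

The failure of the particular algorithm in [1] can be seen directly. For every price among the valuations and every $k$, that algorithm opens $k$ stores one at a time, always choosing a store that adds the most customers. It returns the most profitable of these solutions.

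**Theorem 3.4:** For every integer $m\ge2$ there is an "Equal prices-Equal costs" instance with $2m+1$ locations and $\mathrm{OPT}\ge m$ on which the algorithm of [1] earns only 2.

*Proof:* The locations are $z,a_1,\dots,a_m,b_1,\dots,b_m$. Each $a_r$ has $m-1$ customers, and every other location has one. Let $C=m-1$. Choose valuations in $\{0,1\}$ so that, at price 1,
$$A_z=\{z,b_1,\dots,b_m\},\qquad A_{a_r}=A_{b_r}=\{a_r,b_r\}.$$
Opening $a_1,\dots,a_m$ earns $m^2-m(m-1)=m$.

Price 0 gives no positive profit. At price 1, store $z$ serves $m+1$ customers and every other store serves $m$. So the algorithm opens $z$ first and earns 2. Every later store adds at most $m-1=C$ to the revenue, so the profit never rises again. ■

For $m=4$ there are nine locations, and the ratio is at most $\frac12<1-\frac1e$.

## IV. EQUAL PRICES-DIFFERENT COSTS

We now allow arbitrary nonnegative costs, so the results of this section cover equal costs too. Algorithms A and B below are described for a fixed price. Each is run for every $\Pi\in W$, and the most profitable outcome is returned (the empty solution if $W=\emptyset$). In the analysis we may therefore assume that $\mathrm{OPT}>0$ and that $\Pi$ is the price of an optimal solution, whose set of stores is $S^*$.

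The first result matches the exponent in Theorem 3.3. It applies the greedy rule and charging argument of [7] to the set packing formulation of [4]. Call $(j,B)$ an *offer* if $B\subseteq A_j$ and its *margin* $w(B)-c_j$ is positive. In particular, $B\neq\emptyset$. The *score* of an offer is its margin divided by $\sqrt{|B|}$.

**Theorem 4.1:** "Equal prices-Different costs" has an $n^{-1/2}$-approximation algorithm.

*Proof:* We use Algorithm A. For a given store $j$ and size $b$, the best $B$ consists of the $b$ most populous locations in $A_j\cap U$. So each round compares the squared scores of at most $n^2$ offers. There are at most $n$ rounds, so the running time is polynomial.

Let round $t$ choose $(j_t,B_t)$, with margin $\mu_t$. The sets $B_t$ are disjoint, and a store chosen repeatedly is paid for only once. So the algorithm earns at least $\sum_t\mu_t$.

Assign each location served by $S^*$ to one store of $S^*$ that serves it. This gives disjoint sets $D_j\subseteq A_j$ with
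$$\mathrm{OPT}=\sum_{j\in S^*}\big(w(D_j)-c_j\big).$$
Every $j$ whose term is positive gives an offer $(j,D_j)$. Its set $D_j$ meets some $B_t$, since otherwise the algorithm would not have stopped. Put $j$ in the class $J_t$ for the first such $t$.

The sets $D_j$ are disjoint, so $|J_t|\le|B_t|$ and $\sum_{j\in J_t}|D_j|\le n$. For $j\in J_t$, the offer $(j,D_j)$ was available in round $t$, so its score is at most $\mu_t/\sqrt{|B_t|}$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in J_t}\big(w(D_j)-c_j\big)\le\frac{\mu_t}{\sqrt{|B_t|}}\sum_{j\in J_t}\sqrt{|D_j|}\le\frac{\mu_t}{\sqrt{|B_t|}}\sqrt{|J_t|\,n}\le\mu_t\sqrt n .$$
Summing over $t$ gives $\mathrm{OPT}\le\sqrt n\sum_t\mu_t$. ■

---
**Algorithm A** Choosing offers by score

1. Set $S=\emptyset$ and $U=\{1,\dots,n\}$.
2. **while** some offer $(j,B)$ has $B\subseteq U$: choose one of highest score, add $j$ to $S$, and remove $B$ from $U$.
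3. **return** $S$.

---

The second result shows what remains of the constant $1-\frac1e$. The algorithm and the logarithmic bound are those of [5], [10], and we include a direct proof. Given the current set $S$, the *gain* of store $j$ is $g_j=w\big(A_j\setminus\bigcup_{l\in S}A_l\big)$.

**Theorem 4.2:** Suppose an optimal solution of "Equal prices-Different costs" has revenue $R$ and cost $K<R$. Then Algorithm B runs in polynomial time and earns at least
$$R-K-K\ln\frac RK\ \ge\ \Big(1-\frac1e\Big)R-K,$$
where $K\ln(R/K)$ is read as 0 if $K=0$. If $R\ge6K$, it earns at least $(1-\frac1e)\mathrm{OPT}$.

*Proof:* No store is chosen twice, so there are at most $n$ rounds.

Suppose the current revenue is $x<R-K$. The stores of $S^*$ have total gain at least $R-x$ and total cost $K$. So one of them has $g_j>0$ and
$$\frac{c_j}{g_j}\le\frac K{R-x}<1 .$$
The algorithm therefore continues, and its next store costs at most $K/(R-x)$ per unit of gain. In particular, the final revenue $X$ is at least $R-K$.

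When a store $j$ raises the revenue from $x$ to $x+g_j$, define $q(y)=c_j/g_j$ for $x\le y<x+g_j$. Then $q<1$ on $[0,X)$. For $y<R-K$ we also have $q(y)\le K/(R-x)\le K/(R-y)$. So the profit is
$$\int_0^X\big(1-q(y)\big)\,dy\ \ge\ \int_0^{R-K}\Big(1-\frac K{R-y}\Big)dy\ =\ R-K-K\ln\frac RK .$$

If $K=0$, this equals OPT and we are done. Otherwise put $s=R/K$. The inequality $\ln s\le s/e$ gives the bound $(1-\frac1e)R-K$. For $s\ge6$ we have $\ln s\le(s-1)/e$, because $\ln6<1.8<5/e$ and the left side has derivative $1/s<1/e$. In that case $K\ln(R/K)\le(R-K)/e=\mathrm{OPT}/e$. ■

---
**Algorithm B** Choosing stores by cost per unit of gain

1. Set $S=\emptyset$.
2. **while** some store has $g_j>c_j$: among these stores, add to $S$ one that minimizes $c_j/g_j$.
3. **return** $S$.

---

## V. CONCLUSION

The $(1-\frac1e)$-approximation theorem of [1] cannot be proved at full strength without proving P = NP. With a common price and nonnegative costs, equal or not, the ratio $n^{-1/2}$ is achievable, and its exponent cannot be improved unless P = NP. The constant $1-\frac1e$ is valid when it multiplies only the revenue term of the optimum. It is also valid for the profit when the revenue of an optimal solution is at least six times its cost. Our algorithms do not address the model in which stores charge different prices.
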